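\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\def\la{\langle}
\def\ra{\rangle}
\def\R{\mathbb R}
\def\O{\Omega}
\def\ph{\varphi}
\def\D{\mathcal D}
\def\h{\hfill\square}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\bf A ONE-INEQUALITY CONVERGENCE PROOF FOR THE LOG-EXPONENTIAL SMOOTHING METHOD FOR GENERALIZED SYLVESTER PROBLEMS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract:} An, Giles, Nam and Rector approximate the smallest ball meeting finitely many convex sets by applying a minimization majorization algorithm to a log-exponential smoothing of the radius. We give a short proof of their convergence theorem. After exponentiation, the smoothed objective is a convex function of the \emph{squared} distances, and the theorem follows from one tangent-line inequality. The same inequality shows that the whole sequence of iterates converges even when the minimizer is not unique.

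\medskip\noindent{\bf Key words.} generalized Sylvester problem; log-exponential smoothing; distance majorization; Fej\'er monotonicity.}

\section{Introduction}

In 1857 Sylvester \cite{syl} asked for the least circle containing finitely many given points of the plane. If the points become closed convex sets in $\R^n$ and the ball is only required to meet each of them, one obtains the \emph{smallest intersecting ball problem}; see \cite{MNV,NAS,ZT} for its theory and for algorithms.

An, Giles, Nam and Rector \cite{AGNR} treat this problem by combining the smoothing of \cite{ZTS} with the distance majorization of \cite{CZL}. The result that justifies their method, and which we take as their main theorem, is \cite[Theorem~4.4]{AGNR} together with its Corollary~4.5. Their proof uses a Hessian estimate to show that the algorithm map is single-valued. It uses the convexity and the gradient formula of the smoothed objective to identify the fixed points, and it ends with a general convergence result from \cite{CZL}. The shortest alternative known to us replaces the last step by \cite[Theorem~1]{RHL}. That route still needs the derivative and the convexity of the objective, and it leaves the properties of the algorithm map to be proved separately. Both routes give only the optimality of cluster points unless the minimizer is unique.

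Our goal is a proof that needs none of these ingredients. It rests on the fact that the scalar function $s\mapsto\exp(\sqrt{s+p^2}/p)$ is convex, in spite of the square root. Its tangent lines yield a single inequality, Lemma~\ref{key}. Strict descent, optimality of fixed points and Fej\'er monotonicity (the distance to each minimizer never increases) are three substitutions in that inequality. As a result, the whole sequence converges without any uniqueness assumption.

Inequalities of this type have a long history. Ours is a weighted relative of the five-point property of Csisz\'ar and Tusn\'ady \cite{CT}, which is applied to alternating projections, among other methods, in \cite{LA}. The passage from such an inequality to convergence is standard; see, e.g., the analysis of Weiszfeld's method in \cite{BS}. What we add is the convexity observation above, which makes the inequality available for this algorithm.

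The paper is arranged as follows. Section~2 fixes the notation. Section~3 introduces the smoothing and, for completeness, gives brief proofs of the other two theorems of \cite{AGNR}. Section~4 contains the proof of the main theorem, which uses no result of Section~3.

\section{Problem Formulation and Tools of Convex Analysis}

Throughout, the \emph{constraint set} $\O$ and the \emph{target sets} $\O_1,\ldots,\O_m$ are nonempty closed convex subsets of $\R^n$. As in \cite{AGNR}, our \emph{standing assumption} is that at least one of these $m+1$ sets is bounded. They may have common points.

Let $F\subset\R^n$ be compact and convex with $0\in\operatorname{int}F$. Its support function $\sigma_F(x):=\max_{f\in F}\la x,f\ra$ is sublinear, and $\sigma_F\geq c\|\cdot\|$ for some $c>0$, where $\|\cdot\|$ is the Euclidean norm. Hence, for a nonempty closed convex set $Q$, the minimum
$$d_F(x;Q):=\min\{\sigma_F(x-q)\;|\;q\in Q\}$$
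is attained and is a convex, thus continuous, function of $x$. The smallest intersecting ball problem is
\begin{equation}\label{P}
\mbox{minimize }\ \D_F(x):=\max_{1\leq i\leq m}d_F(x;\O_i)\ \mbox{ subject to }x\in\O.
\end{equation}
When $F$ is the Euclidean unit ball we omit the subscript $F$. Since $d_F\geq c\,d$, the standing assumption implies that
\begin{equation}\label{level}
\{x\in\O\;|\;\D_F(x)\leq\alpha\}\ \mbox{ is compact for every }\alpha\in\R.
\end{equation}

The main proof uses two textbook facts. First, the Euclidean projection $\Pi(\cdot;Q)$ is continuous, and
\begin{equation}\label{proj}
\la x-\Pi(x;Q),\,\Pi(x;Q)-q\ra\geq0\ \mbox{ for all }x\in\R^n,\ q\in Q.
\end{equation}
Second, if $z$ minimizes a differentiable function $g$ on $\O$, then
\begin{equation}\label{opt}
\la\nabla g(z),y-z\ra\geq0\ \mbox{ for all }y\in\O.
\end{equation}

\section{Uniqueness and Smoothing for Generalized Sylvester Problems}

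In this section, we prove Theorems~3.2 and~3.6 of \cite{AGNR}. A set is \emph{strictly convex} if the open segment between any two distinct points of the set lies in its interior. The normal cone to $F$ at $f\in F$ is $N(f;F)=\{a\;|\;\la a,f\ra=\sigma_F(a)\}$; it equals $\{0\}$ at interior points.

\begin{Definition}
The set $F$ is called normally smooth if its normal cone at each boundary point is a ray, and normally round if distinct boundary points have distinct normal cones.
\end{Definition}

The uniqueness proofs in \cite[Theorem~3.4]{MNV} and \cite{AGNR} show that $\D_F^2$ is strictly convex on $\O$ when the optimal value is positive. We keep their device of moving an interior point of a target set, but apply it only to a midpoint.

\begin{Lemma}\label{mid}
Let $F$ be normally smooth, let $Q$ be nonempty, closed and strictly convex, and let $r>0$. If $x\neq y$ and $d_F(x;Q),\,d_F(y;Q)\leq r$, then $d_F(\frac{x+y}{2};Q)<r$.
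\end{Lemma}
{\it Proof} Write $x=u+a$ and $y=v+b$ with $u,v\in Q$ and $\sigma_F(a),\sigma_F(b)\leq r$. Choose $f\in F$ with $\la a+b,f\ra=\sigma_F(a+b)$. If the conclusion fails, then
$$2r\leq\sigma_F(a+b)=\la a,f\ra+\la b,f\ra\leq\sigma_F(a)+\sigma_F(b)\leq2r.$$
Thus $\la a,f\ra=\la b,f\ra=r>0$ and both $a$ and $b$ lie in $N(f;F)$. This cone is therefore a ray, and $a=b$. It follows that $u\neq v$, so $\frac{u+v}{2}+\varepsilon a\in Q$ for some $\varepsilon\in(0,1)$. Then $d_F(\frac{x+y}{2};Q)\leq(1-\varepsilon)\sigma_F(a)<r$, a contradiction. $\h$

\begin{Theorem}
Let $F$ be normally smooth and let the target sets be strictly convex. Then \eqref{P} has exactly one solution if and only if $I:=\O\cap\O_1\cap\cdots\cap\O_m$ has at most one point.
\end{Theorem}
{\it Proof} By \eqref{level}, the optimal value $r$ is attained. If $r=0$, the solution set is $I$. If $r>0$, then $I=\emptyset$, and the solution is unique because, by Lemma~\ref{mid}, the midpoint of two distinct solutions would have a smaller value. $\h$

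\medskip
For $p>0$, the \emph{log-exponential smoothing} of $\D_F$ is
$$\D_F(x,p):=p\ln\sum_{i=1}^m\exp\frac{G_i(x,p)}{p},\qquad G_i(x,p):=\sqrt{d_F(x;\O_i)^2+p^2}.$$
In the next theorem, the routine arguments for (ii), (v) and convexity are those of \cite{AGNR}. Part (iv) uses two standard facts \cite[Sections~23 and~25]{Roc}: the subdifferential $\partial\sigma_F(a)$ is the set of maximizers of $\la a,\cdot\ra$ on $F$; and a finite convex function is continuously differentiable on an open set if it has only one subgradient at each point of that set.

\begin{Theorem}\label{smooth} Let $p>0$.\\
{\bf(i)} $\D_F(x,p)<\D_F(x,q)$ for all $x$ and all $q>p$.\\
{\bf(ii)} $0\leq\D_F(x,p)-\D_F(x)\leq p(1+\ln m)$ for all $x$.\\
{\bf(iii)} $\D_F(\cdot,p)$ is convex. It is strictly convex if $F$ is normally smooth, the target sets are strictly convex, and no line meets all of them.\\
{\bf(iv)} $\D_F(\cdot,p)$ is continuously differentiable if $F$ is normally smooth and normally round.\\
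{\bf(v)} $\D_F(x,p)\to\infty$ as $\|x\|\to\infty$ if some target set is bounded.
\end{Theorem}
{\it Proof} {\bf(i)} Put $t:=\D_F(x,p)$. Since $G_i(x,p)\leq t$ and $G_i(x,p)<G_i(x,q)$, we have $\sum_ie^{(G_i(x,q)-t)/q}>\sum_ie^{(G_i(x,p)-t)/p}=1$. This says that $\D_F(x,q)>t$.

{\bf(ii)} and {\bf(v)} follow from $0\leq\D_F(x,p)-\max_iG_i(x,p)\leq p\ln m$, from $0\leq G_i(x,p)-d_F(x;\O_i)\leq p$, and from $d_F\geq c\,d$.

{\bf(iii)} The function $w\mapsto p\ln\sum_ie^{w_i/p}$ is convex and strictly increasing in each variable, and $t\mapsto\sqrt{t^2+p^2}$ is strictly convex and strictly increasing on $[0,\infty)$. Hence $\D_F(\cdot,p)$ is convex, and it can be affine on a segment $[x,y]$ with $x\neq y$ only if each $d_F(\cdot;\O_i)$ has the same value at $x$, $y$ and $\frac{x+y}2$. Under the additional hypotheses, Lemma~\ref{mid} forces these values to be $0$. Every line through $x$ then meets all target sets, which is excluded.

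{\bf(iv)} For $a\neq0$, each maximizer of $\la a,\cdot\ra$ on $F$ has the normal cone $\R_+a$, so there is only one maximizer. Thus $\sigma_F^2$ is differentiable away from $0$. It is also differentiable at $0$, being $O(\|a\|^2)$. Fix $i$ and $x$, and choose $u\in\O_i$ attaining $d_F(x;\O_i)$. The convex function $d_F(\cdot;\O_i)^2$ lies below $\sigma_F(\cdot-u)^2$ and agrees with it at $x$, so its only subgradient at $x$ is $\nabla(\sigma_F^2)(x-u)$. It is therefore continuously differentiable, and the chain rule applies. $\h$

\section{Convergence of the Minimization Majorization Algorithm}

In this section, distances are Euclidean and $p>0$ is fixed. To minimize $\D(\cdot,p)$ on $\O$, the algorithm of \cite{AGNR} starts from $x_0\in\O$ and sets $x_k:=\psi(x_{k-1})$, where
$$\psi(x):=\arg\min_{y\in\O}\ p\ln\sum_{i=1}^m\exp\frac{\sqrt{\|y-\Pi(x;\O_i)\|^2+p^2}}{p}.$$

We remove the logarithm and take the squared distances as variables. For $s\geq0$, put $\tau:=\sqrt{s+p^2}/p\geq1$ and $\ph(s):=e^\tau$. Then $\ph'(s)=e^\tau/(2p^2\tau)$. Since $e^\tau/\tau$ increases on $[1,\infty)$,
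\begin{equation}\label{phi}
\ph\mbox{ is convex on }[0,\infty)\quad\mbox{and}\quad0<\ph'\leq\frac{\ph}{2p^2}.
\end{equation}
Define the continuous functions
$$E(y):=\sum_{i=1}^m\ph\big(d(y;\O_i)^2\big),\qquad M(y,x):=\sum_{i=1}^m\ph\big(\|y-\Pi(x;\O_i)\|^2\big).$$
Then $\D(\cdot,p)=p\ln E$, $E(y)\leq M(y,x)$, and $\psi(x)=\arg\min_\O M(\cdot,x)$. By \eqref{phi}, the function $M(\cdot,x)$ inherits strict convexity and coercivity from the squared norm. Hence $\psi\colon\O\to\O$ is well defined and single-valued.

The following lemma says that a step never moves away from a feasible point that is at least as good as the new iterate.

\begin{Lemma}\label{key}
Let $x,y\in\O$ and $z:=\psi(x)$. If $E(y)\leq E(z)$, then
\begin{equation}\label{main}
\|x-y\|^2-\|z-y\|^2\ \geq\ 2p^2\Big(1-\frac{E(y)}{E(z)}\Big)\ \geq\ 0.
\end{equation}
\end{Lemma}
{\it Proof} Let $\Delta$ be the left-hand side, and put $u_i:=\Pi(x;\O_i)$, $v_i:=\Pi(y;\O_i)$ and $s_i:=\|z-u_i\|^2$. Expanding the squares and using \eqref{proj},
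$$\|y-v_i\|^2+\|y-x\|^2-\|y-u_i\|^2=\|(y-v_i)-(x-u_i)\|^2+2\la x-u_i,u_i-v_i\ra\geq0.$$
Therefore
$$d(y;\O_i)^2\geq\|y-u_i\|^2-\|y-x\|^2=s_i+2\la z-u_i,y-z\ra-\Delta.$$
By \eqref{phi}, $\ph$ lies above its tangent line at $s_i$, and this line has positive slope. Summing over $i$ gives
$$E(y)\geq M(z,x)+\Big\la\sum_{i=1}^m2\ph'(s_i)(z-u_i),\,y-z\Big\ra-\Delta\sum_{i=1}^m\ph'(s_i).$$
The first vector in the inner product is the gradient of $M(\cdot,x)$ at its minimizer $z$, so the inner product is nonnegative by \eqref{opt}. Since $M(z,x)\geq E(z)\geq E(y)$, the bound on $\ph'$ in \eqref{phi} yields
$$\Delta\geq\frac{M(z,x)-E(y)}{\sum_i\ph'(s_i)}\geq2p^2\,\frac{M(z,x)-E(y)}{M(z,x)}\geq2p^2\Big(1-\frac{E(y)}{E(z)}\Big),$$
as claimed. $\h$

\medskip
We now read off \cite[Theorem~4.4]{AGNR}.

\begin{Theorem}\label{thm} For every $p>0$, the following hold.\\
{\bf(i)} The set $\{x\in\O\;|\;\D(x,p)\leq\D(x_0,p)\}$ is compact for each $x_0\in\O$.\\
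{\bf(ii)} The map $\psi\colon\O\to\O$ is continuous.\\
{\bf(iii)} If $x\in\O$ and $\psi(x)\neq x$, then $\D(\psi(x),p)<\D(x,p)$.\\
{\bf(iv)} If $x\in\O$ and $\psi(x)=x$, then $x$ minimizes $\D(\cdot,p)$ on $\O$.
\end{Theorem}
{\it Proof} {\bf(i)} The set is closed. It is bounded by \eqref{level}, because $\ph(s)\geq e^{\sqrt s/p}$ gives $\D(x,p)\geq\D(x)$. In particular, $E$ has a minimizer $x^*$ on $\O$.

{\bf(ii)} Let $w_j\to w$ in $\O$. By \eqref{main} with $y=x^*$, the sequence $\{\psi(w_j)\}$ is bounded. For each $y\in\O$ we have $M(\psi(w_j),w_j)\leq M(y,w_j)$. Passing to the limit, every cluster point of $\{\psi(w_j)\}$ minimizes $M(\cdot,w)$ on $\O$ and so equals $\psi(w)$. Hence $\psi(w_j)\to\psi(w)$.

{\bf(iii)} If $E(x)\leq E(\psi(x))$, then \eqref{main} with $y=x$ gives $\psi(x)=x$.

{\bf(iv)} If $\psi(x)=x$, the left-hand side of \eqref{main} vanishes, so no $y\in\O$ satisfies $E(y)<E(x)$. $\h$

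\medskip
The next statement is \cite[Corollary~4.5]{AGNR} with its uniqueness hypothesis removed.

\begin{Corollary}\label{cor}
For every $p>0$ and $x_0\in\O$, the sequence $x_k=\psi(x_{k-1})$ converges to a minimizer of $\D(\cdot,p)$ on $\O$.
\end{Corollary}
{\it Proof} For any minimizer $x^*$, Lemma~\ref{key} gives
\begin{equation}\label{fejer}
\|x_{k-1}-x^*\|^2-\|x_k-x^*\|^2\geq2p^2\Big(1-\frac{E(x^*)}{E(x_k)}\Big)\geq0.
\end{equation}
Thus $\|x_k-x^*\|$ is nonincreasing, the left-hand side tends to $0$, and $E(x_k)\to E(x^*)$. The bounded sequence $\{x_k\}$ therefore has a cluster point $\bar x$ that is a minimizer. Taking $x^*=\bar x$ shows that $\|x_k-\bar x\|$ decreases to $0$. $\h$

\begin{Remark}{\rm
The proof also gives a rate. Let $R$ be the distance from $x_0$ to the set of minimizers, attained at $x^*$. Since $E(x_k)$ is nonincreasing, summing \eqref{fejer} gives $1-E(x^*)/E(x_k)\leq R^2/(2p^2k)$. As $-\ln(1-t)\leq2t$ on $[0,\frac12]$,
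$$\D(x_k,p)-\D(x^*,p)\leq\frac{R^2}{pk}\quad\mbox{for all }k\geq\max\{1,R^2/p^2\}.$$
By Theorem~\ref{smooth}(ii), for these $k$ the radius $\D(x_k)$ exceeds the optimal radius by at most $p(2+\ln m)$. We claim no novelty for the order $1/k$: the iteration is an alternating minimization in the center and the points $u_i\in\O_i$, and this order is known for such methods \cite{Beck}.
}\end{Remark}

\section{Concluding Remarks}

The convergence theorem of \cite{AGNR} follows from the convexity of one scalar function and the two inequalities \eqref{proj} and \eqref{opt}. The proof computes no Hessian, differentiates no distance function, and uses neither the convexity of $\D(\cdot,p)$ nor a general convergence theorem. Like the original, it concerns a fixed smoothing parameter and exactly solved subproblems. The variant with decreasing $p$ and inexact steps, used in the experiments of \cite{AGNR}, is not treated here.

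\end{document}
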